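# The exact width of complete structural message-passing

Claude

*Autonomous unpublished manuscript*

## Abstract

Structural message-passing (SMP) gives each node of an $n$-node graph a matrix with $n$ rows, called its local context. Vignac, Loukas and Frossard stated that, on graphs of degree at most $d$ with $c_X$ node attributes and $c_Y$ edge attributes, an equivariant SMP of width $2d+c_X+nc_Y$ lets every node identify the graph up to isomorphism. We remove the dependence on $n$ and determine the width exactly. We build a continuous equivariant SMP of the same depth and of width $2(c_X+dc_Y)$, and we prove that for $d\ge3$ and large $n$ no continuous equivariant network succeeds with one column fewer. For symmetric edge attributes and $c_X>c_Y$, the exact value is $2(c_X+(d-1)c_Y)$. We also show that equivariance must be required of the network and cannot be required of each layer, as it is in the earlier proof: such layers fail on cubic graphs at every depth and width.

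## 1 Introduction

Message-passing neural networks (MPNNs) exploit the sparsity of a graph and do not depend on the order of its nodes, but they confuse many non-isomorphic graphs [2, 3]. Node identifiers remove this limitation, at the risk of making the output depend on an arbitrary labelling [4].

Vignac, Loukas and Frossard [1] introduced SMP to obtain both power and equivariance. Each node holds an $n\times c$ matrix whose rows are indexed by the nodes. Their main result (Theorem 2, stated formally as Theorem 3) asserts that, on graphs of diameter at most $\Delta$, an equivariant SMP of depth $\Delta+1$ and width $2d+c_X+nc_Y$ is *complete*: the final context of any one node determines the attributed graph up to isomorphism.

Two questions remain. First, a single edge attribute makes this width linear in $n$, although a node carries only $c_X+dc_Y$ attributes. Second, the result places no regularity on the layers. Without regularity one column is enough, since one real number can encode any tuple of reals. Width is a meaningful resource only for networks that are at least continuous.

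This work answers both questions. We show that width
$$2(c_X+d\,c_Y)$$
is sufficient for a continuous, equivariant and complete SMP, and that it is necessary on large graphs with $d\ge 3$. Graphs without attributes need one column.

The difficulty is symmetry. Equivariance forces two rows to be equal whenever an automorphism exchanges the corresponding nodes, so one cannot spread a list of invariants over the $n$ rows. The upper bound rests on the observation that a graph with few distinct rows also has few independent attributes. The lower bound applies a Borsuk–Ulam theorem to a graph with many commuting symmetries.

We also correct a point in [1]. Its formal statement asks for an equivariant network, while its proof claims that every layer is equivariant. We prove that the latter is impossible. Our networks satisfy the formal statement, and they become equivariant layer by layer if one virtual node is allowed.

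**Notation.** Graphs are simple, with node set $[n]$, $n\ge2$, adjacency matrix $A$ and neighbourhoods $N_i$. An attributed graph is a pair $G=(A,z)$, where $z$ lists a vector $x_i\in\mathbb R^{c_X}$ for each node and a vector $y_{ij}\in\mathbb R^{c_Y}$ for each ordered pair of adjacent nodes. Let $\mathcal S$ be the class of such graphs with degree at most $d$ and diameter at most $\Delta$; they are connected. Let $\mathcal S^{\rm sym}$ be the subclass in which $y_{ij}=y_{ji}$. A permutation $\pi\in\mathfrak S_n$ acts on graphs by relabelling and on $n\times c$ matrices by permuting rows. We put
$$\kappa=c_X+dc_Y,\qquad \kappa'=c_X+(d-1)c_Y,$$
$$w=\max(1,2\kappa),\qquad w^{\rm sym}=2\kappa'+\max(0,\,c_Y-c_X+1).$$

## 2 Related work

### 2.1 Permutation equivariant graph neural networks

The separation power of equivariant architectures is usually bounded through counting logics or Weisfeiler–Leman tests [2, 3, 5], with the graphs of Cai, Fürer and Immerman [6] as counterexamples. Theorem 1 follows this method. The additional point is that SMP allows an arbitrary equivariant function of all the matrices that a node receives.

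With discrete features, one channel suffices to simulate the Weisfeiler–Leman test [7, 8]. With real features, the known separation bounds grow with the size of the input:

- Dym and Gortler [9] show that $2D+1$ generic invariants separate orbits in dimension $D$; see also [7]. Applied after a node has gathered the graph, this gives width $2n\kappa+1$, the best continuous bound that we can derive from earlier results.
- Balan and Tsoukanis [10] save the dimension of the subspace fixed by the group.
- For multisets, lower bounds within a factor of about two are known [7, 11], and [11] uses the Borsuk–Ulam theorem.

Our upper bound combines the generic counting of [9] and the saving of [10] with a count made separately for each symmetry type, as in equivariant differential topology [12]. Using equivariant rows in place of invariants gains the factor $n$. Our lower bound uses the Euler class method of Fadell and Husseini [13], in a form close to that of Crabb [14]. What is new there is the choice of graph and of test map, which gives the exact constant.

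### 2.2 Non-equivariant graph neural networks

Networks with identifiers can gather the whole graph and are universal [4], as are networks with random features in a probabilistic sense [15]. Our hidden layers use the same gathering principle, which also appears in the warm-up of [1, Appendix B]. Bechler-Speicher et al. [16] proved that an MPNN gains nothing from identifiers if every layer is invariant to them, and that invariance at the last layer alone is more powerful. Theorems 1 and 2 show a similar contrast for SMP.

## 3 Structural message-passing

### 3.1 Method

We recall the model of [1].

**Initialization.** The context $U_i^{(0)}\in\mathbb R^{n\times(1+c_X)}$ has $(1,x_i)$ in row $i$ and is zero elsewhere.

**Layers.** With message, aggregation and update functions $m^{(l)},\phi,u^{(l)}$,
$$U_i^{(l+1)}=u^{(l)}\Big(U_i^{(l)},\ \phi\big(\{m^{(l)}(U_i^{(l)},U_j^{(l)},y_{ij})\}_{j\in N_i}\big)\Big).$$
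As in [1, Section 4], a layer may also use the indicator vector $\mathbf 1_i$. The *width* is the largest number of columns of a context or a message. The network is *continuous* if all these functions are.

**Output.** We write $f(G)_i$ for the final context of node $i$. The network is *complete* on a class if it has the two properties of [1, Theorem 3]:

- **(C1)** If $G\not\cong G'$, then $\pi\cdot f(G)_i\ne f(G')_j$ for all $i,j,\pi$.
- **(C2)** If $G\cong G'$, there is a $\pi$ such that $\pi\cdot f(G)_i=f(G')_j$ for all $i,j$.

### 3.2 Analysis

All proofs are given in the appendices.

**Equivariance.** A network is *equivariant* if $f(\pi\cdot G)_{\pi(i)}=\pi\cdot f(G)_i$ for all $G,i,\pi$. It is *layerwise equivariant* if this identity holds for the contexts of every layer. The latter is the case when $m^{(l)},\phi,u^{(l)}$ are equivariant [1, Theorem 1].

**Theorem 1 (Limit of equivariant layers).** *For infinitely many $n$ there are non-isomorphic connected cubic graphs $G,G'$ on $n$ nodes, without attributes, and a bijection $i\mapsto i'$ between their nodes, with the following property. For every layerwise equivariant SMP, of any depth and width and continuous or not, $f(G')_{i'}$ is a row permutation of $f(G)_i$ for every $i$.*

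The step that fails in [1, Appendix B.2] is the equivariant choice of rows whose orthogonality relations encode adjacency. On a 5-cycle, the reflection through $i$ forces the two neighbours of $i$ to have the same row in $U_i$, although their neighbourhoods differ. Theorem 1 shows that no other choice of equivariant layers repairs the argument. We therefore require equivariance of the network.

**Representation and expressive power.** Our main result is the following.

**Theorem 2 (Representation power).** *For all $n,d,\Delta,c_X,c_Y$, there is a continuous equivariant SMP with sum aggregation, depth $\Delta+1$ and width at most $w$ that is complete on $\mathcal S$. On $\mathcal S^{\rm sym}$, width $w^{\rm sym}$ suffices.*

Every node outputs the matrix $F(G)$ given by the next lemma.

**Lemma 1 (Equivariant embedding).** *There is a map $F:\mathcal S\to\mathbb R^{n\times w}$, polynomial in the attributes for each fixed $A$, such that $F(\pi\cdot G)=\pi\cdot F(G)$, and such that $F(G)=F(G')$ implies $G\cong G'$. The same holds for graphs with a distinguished root, and on $\mathcal S^{\rm sym}$ with $w^{\rm sym}$ columns.*

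The rooted version gives universality with a continuous readout.

**Corollary 1 (Expressive power).** *There is a continuous equivariant SMP $f$ of depth $\Delta+1$ and width at most $w$ with the following property. For every compact $K\subset\mathcal S$ and every continuous equivariant $h:\mathcal S\to\mathbb R^{n\times c'}$, there is a continuous function $\rho$, invariant under row permutations, such that $h(G)[i]=\rho(f(G)_i)$ for all $G\in K$ and all $i$.*

Invariant targets are the case in which all rows of $h$ are equal.

**Optimality.** Theorem 2 cannot be improved on large graphs.

**Theorem 3 (Optimal width).** *Let $d\ge3$ and $c_X+c_Y\ge1$. There is an $n_0=n_0(d,c_X,c_Y)$ such that the following holds for $n\ge n_0$ and $\Delta\ge2\log_2n$. If $G\mapsto(f(G)_i)_{i\in[n]}\in(\mathbb R^{n\times c})^n$ is equivariant, continuous in the attributes, and satisfies (C1) on $\mathcal S$, then $c\ge2\kappa$. On $\mathcal S^{\rm sym}$, the conclusion is $c\ge2\kappa'$.*

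No assumption is made on the depth, on the hidden width or on the architecture. In this range the minimum width is thus exactly $2\kappa$ on $\mathcal S$. On $\mathcal S^{\rm sym}$ it is exactly $2\kappa'$ if $c_X>c_Y$. Otherwise our bounds for $\mathcal S^{\rm sym}$ differ by $c_Y-c_X+1$.

The depth is also optimal on $\mathcal S$ if $c_Y\ge1$ and some graph in the class has nodes $i,j$ at distance $\Delta$. Indeed, an attribute $y_{jl}$ enters the computation only at node $j$, and needs $\Delta+1$ layers to influence node $i$.

Finally, one global aggregation removes the obstruction of Theorem 1.

**Proposition 1.** *Add a virtual node, adjacent to all nodes, that holds a context with $n$ rows and has its own message, aggregation and update functions. Then there is a continuous, layerwise equivariant network of depth 3 and width at most $w$ that is complete on $\mathcal S$. On $\mathcal S^{\rm sym}$, width $w^{\rm sym}$ suffices.*

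Theorem 3 applies to this model as well.

## 4 Implementation

We now describe the network of Theorem 2. Number the subsets $N\subseteq[n]$ by distinct integers $\iota(N)\ge0$, and put $\operatorname{code}(N)=(d+2)^{\iota(N)}$. If $l_1<\dots<l_t$ are the neighbours of $j$, the *record* of $j$ is
$$r_j=\big(\operatorname{code}(N_j),\,x_j,\,y_{jl_1},\dots,y_{jl_t},\,0,\dots,0\big)\in\mathbb R^{1+\kappa}.$$

**First layer.** The message from $j$ to $i$ is the first column of $U_j^{(0)}$ times the row vector $(1,y_{ij})$. The sum of these messages has $(1,y_{ij})$ in row $j$ for each $j\in N_i$, and is zero elsewhere. The update writes $r_i$ in row $i$ and zero in all other rows.

**Layers $2$ to $\Delta+1$.** Each node adds the contexts of its neighbours to its own. It then applies $r\mapsto\zeta(r[1])\,r$ to each row. Here $\zeta:\mathbb R\to\mathbb R$ is continuous and satisfies $\zeta(t\cdot\operatorname{code}(N))=1/t$ for all $N$ and $t\in\{1,\dots,d+1\}$. Such a function exists because these finitely many arguments are distinct.

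**Last update.** At the end of layer $\Delta+1$, every node holds the matrix $M(G)$ of all records. The update of that layer is composed with the map $M(G)\mapsto F(G)$.

Only the first update and this last map depend on the order of the rows, and the last map removes that dependence.

**Complexity.** The table compares the widths on $\mathcal S$ for $\kappa\ge1$.

| Result | Width | Continuous |
|---|---|---|
| Stated in [1] | $2d+c_X+nc_Y$ | not required |
| Gathering, followed by [9] | $2n(c_X+dc_Y)+1$ | yes |
| Theorem 2 | $2(c_X+dc_Y)$ | yes |
| Lower bound, Theorem 3 | $2(c_X+dc_Y)$ | yes |

With edge attributes and fixed $d,c_X,c_Y$, the contexts of a layer now hold $O(n^2)$ numbers in total, compared with $\Theta(n^3)$ in [1]. For $c_Y=0$ and $c_X>2d$, the width stated in [1] is smaller than ours, and Theorem 3 shows that no continuous network attains it on large graphs with $d\ge3$.

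As in [1], these are results on representation in exact arithmetic. The codes are large, $F$ has high degree, and we make no claim about running time or training.

## 5 Conclusion

A continuous equivariant SMP can identify every attributed graph with a width equal to twice the number of attributes at a node of maximum degree. On large graphs with $d\ge3$, this is exactly optimal. Equivariance of every layer is incompatible with completeness on cubic graphs, but a virtual node restores it at no cost in width. It remains open to close the gap for symmetric attributes with $c_X\le c_Y$, and to find an embedding of optimal width that can be evaluated efficiently.

## References

[1] C. Vignac, A. Loukas, P. Frossard. Building powerful and equivariant graph neural networks with structural message-passing. NeurIPS 2020. arXiv:2006.15107.

[2] K. Xu, W. Hu, J. Leskovec, S. Jegelka. How powerful are graph neural networks? ICLR 2019.

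[3] C. Morris et al. Weisfeiler and Leman go neural: higher-order graph neural networks. AAAI 2019.

[4] A. Loukas. What graph neural networks cannot learn: depth vs width. ICLR 2020.

[5] F. Geerts, J. Reutter. Expressiveness and approximation properties of graph neural networks. ICLR 2022.

[6] J.-Y. Cai, M. Fürer, N. Immerman. An optimal lower bound on the number of variables for graph identification. Combinatorica 12, 1992.

[7] T. Amir, S. Gortler, I. Avni, R. Ravina, N. Dym. Neural injective functions for multisets, measures and graphs via a finite witness theorem. NeurIPS 2023.

[8] C. Bravo, A. Kozachinskiy, C. Rojas. On dimensionality of feature vectors in MPNNs. ICML 2024.

[9] N. Dym, S. Gortler. Low dimensional invariant embeddings for universal geometric learning. arXiv:2205.02956.

[10] R. Balan, E. Tsoukanis. G-invariant representations using coorbits: injectivity properties. Preprint, 2023.

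[11] A. Syed, A. Nambiar, J. Siegel. Embedding dimension lower bounds for universality of Deep Sets and Janossy pooling. arXiv:2605.08377.

[12] A. Wasserman. Equivariant differential topology. Topology 8, 1969.

[13] E. Fadell, S. Husseini. An ideal-valued cohomological index theory with applications to Borsuk–Ulam and Bourgin–Yang theorems. Ergodic Theory Dynam. Systems 8*, 1988.

[14] M. C. Crabb. Borsuk–Ulam theorems for elementary abelian 2-groups. arXiv:2201.09564.

[15] R. Abboud, İ. Ceylan, M. Grohe, T. Lukasiewicz. The surprising power of graph neural networks with random node initialization. IJCAI 2021.

[16] M. Bechler-Speicher, M. Eliasof, C.-B. Schönlieb, R. Gilad-Bachrach, A. Globerson. On the utilization of unique node identifiers in graph neural networks. arXiv:2411.02271.

[17] L. Hella. Logical hierarchies in PTIME. Information and Computation 129, 1996.

[18] J. Bochnak, M. Coste, M.-F. Roy. Real Algebraic Geometry. Springer, 1998.

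## A Proof of Theorem 1

### A.1 The graphs

We use the construction of [6]. Let $Q$ be a connected simple cubic graph. Replace each node $v$ of $Q$ by a gadget with two kinds of nodes:

- four *middle nodes* $(v,I)$, where $I$ is an even subset of the edges at $v$;
- six *end nodes* $(v,e,a)$, where $e$ is an edge at $v$ and $a\in\mathbb F_2$.

Join $(v,I)$ to $(v,e,a)$ when $a=1_{e\in I}$. Each gadget is a subdivided $K_4$. To obtain $G$, add the *links* $(u,e,a)(v,e,a)$ for every edge $e=uv$ and every $a$. To obtain $G'$, do the same, but for one edge $e_0=uv$ link $(u,e_0,a)$ to $(v,e_0,a+1)$. Both graphs are connected and cubic.

They are non-isomorphic even without colours. Every gadget edge lies on a 6-cycle. A cycle through a link uses at least two links. If it uses three or more, its length is at least 9. If it uses two, they lie over the same edge of $Q$, and its length is at least 10. An isomorphism therefore preserves links, gadgets and middle nodes.

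In $G$, one can choose a middle node in each gadget so that the choices in any two linked gadgets are adjacent to the two ends of a common link: take $I=\emptyset$. In $G'$, such a choice $(I_v)$ would satisfy $1_{e\in I_u}+1_{e\in I_v}=1_{e=e_0}$ in $\mathbb F_2$ for every $e=uv$. Summing over $e$ makes $\sum_v|I_v|$ odd, a contradiction.

Suppose that removing at most five nodes from $Q$ always leaves a component with more than half of its nodes. All large cubic expanders have this property. By [6], $G$ and $G'$ then satisfy the same sentences of five-variable counting logic. By [17], there is a nonempty family $\mathcal F$ of partial isomorphisms from $G$ to $G'$, of size at most 5 and closed under restriction, with the following property:

> For each $p\in\mathcal F$ with $|p|\le4$, there is a bijection $\beta$ such that $p\cup\{(t,\beta(t))\}\in\mathcal F$ for every node $t$.

We identify both node sets with $[n]$.

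### A.2 The contexts agree

We prove by induction on $l$ that
$$\{(i,i'),(k,k')\}\in\mathcal F\quad\Longrightarrow\quad U_i^{(l)}(G)[k]=U_{i'}^{(l)}(G')[k'].\tag{1}$$
For $l=0$, this holds because $k=i$ if and only if $k'=i'$.

Assume (1) for $l$. Extend $\{(i,i'),(k,k')\}$ to some $p\in\mathcal F$ that is also defined on the three neighbours of $i$. Then $p$ maps them onto the neighbours of $i'$. Let $J=\{i\}\cup N_i$, and let $\beta$ be the bijection given for the restriction of $p$ to $J$. It satisfies $\beta(i)=i'$, and by (1),
$$U_{p(v)}^{(l)}(G')=\beta\cdot U_v^{(l)}(G)\qquad(v\in J).$$
By layerwise equivariance, node $i'$ has the same input to the next layer in $G'$ as in $\beta\cdot G$. Hence
$$U_{i'}^{(l+1)}(G')=\beta\cdot U_i^{(l+1)}(G).$$

It remains to show that rows $\beta(k)$ and $k'$ of the left-hand side are equal. Suppose $\beta(k)\ne k'$. Then $k\neq i$, so neither index is $i'$. Let $\tau$ be the transposition of these two indices. For each $v\in J$, (1) shows that both rows of $U_{p(v)}^{(l)}(G')$ equal $U_v^{(l)}(G)[k]$. Thus node $i'$ has the same input in $G'$ as in $\tau\cdot G'$. Layerwise equivariance now gives $U_{i'}^{(l+1)}(G')=\tau\cdot U_{i'}^{(l+1)}(G')$, which proves (1).

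The empty map in $\mathcal F$ gives a bijection $i\mapsto i'$ with $\{(i,i')\}\in\mathcal F$ for all $i$. The bijection $\beta$ given for $\{(i,i')\}$ satisfies $f(G')_{i'}=\beta\cdot f(G)_i$ by (1). ∎

## B Proof of Theorem 2

### B.1 Proof of Lemma 1

Write $G=(T,z)$, where $T$ is the adjacency matrix, together with the root if there is one. There are finitely many $T$. Let $c=w$ in the general case and $c=w^{\rm sym}$ in the symmetric case. Put $c_0=c_X+c_Y$. In both cases the definitions give
$$c\ge1+\kappa\ge1+c_0.\tag{2}$$

Let $\mu(z)\in\mathbb R^{c_0}$ consist of the mean node attribute and the mean edge attribute. Let $G^\circ=(T,z^\circ)$ be the *centred* graph obtained by subtracting these means. If $G^\circ\cong G'^\circ$ and $\mu(z)=\mu(z')$, then $G\cong G'$.

**Step 1: symmetric graphs have few parameters.** Suppose that a group of automorphisms of $T$ has $k$ node orbits. Every orbit of ordered edges contains an edge leaving one of $k$ fixed representatives, so there are at most $dk$ such orbits. The invariant attributes thus form a space of dimension at most $\kappa k$.

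Since the graph is connected, at least $k-1$ orbits of unordered edges join distinct node orbits. Each of them splits into two orbits of ordered edges. There are therefore at most $dk-(k-1)$ orbits of unordered edges. In the symmetric case the dimension is then at most $\kappa'k+c_Y$.

Constant attributes are invariant, so centring lowers these dimensions by $c_0$. Hence the centred graphs whose automorphism group has at most $k$ node orbits lie in a finite union of linear spaces of dimension at most
$$\delta_k=\kappa k-c_0\quad\text{(general)},\qquad\delta_k=\kappa'k+c_Y-c_0\quad\text{(symmetric)}.$$
For every $k\ge1$ we have
$$2\delta_k+c_0<ck.\tag{3}$$
In the general case the left side is $2\kappa k-c_0$, and $c_0\ge1$ unless $\kappa=0$, when $c=1$. In the symmetric case it is $2\kappa'k+c_Y-c_X$, and (3) follows from the definition of $w^{\rm sym}$.

**Step 2: a family of equivariant maps.** Regard a pair $(G^\circ,j)$ as the point $(T,z^\circ,\mathbf 1_j)$ of a Euclidean space on which $\mathfrak S_n$ permutes coordinates. Let $\mathcal P$ be the finite-dimensional space of invariant polynomials of degree at most $2n\cdot n!$ on this space. Elements of $\mathcal P$ take arbitrary prescribed values on any $2n$ or fewer distinct orbits. To see this, interpolate on the union of the orbits, which has at most $2n\cdot n!$ points, and average over $\mathfrak S_n$.

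For $\theta=(P_1,\dots,P_c)\in\mathcal P^c$, define
$$F_\theta(G)[j,\nu]=P_\nu(G^\circ,j)+\mu_\nu(z),$$
where $\mu_\nu=0$ for $\nu>c_0$. This map is equivariant and polynomial in $z$.

**Step 3: a generic choice separates.** Suppose $F_\theta(G)=F_\theta(G')$. If $G^\circ\cong G'^\circ$, then $\sum_jP_\nu(G^\circ,j)=\sum_jP_\nu(G'^\circ,j)$. Summing each column gives $\mu(z)=\mu(z')$, so $G\cong G'$.

It remains to choose $\theta$ so that, whenever $G^\circ\not\cong G'^\circ$ and $\xi\in\mathbb R^{c_0}\times\{0\}\subset\mathbb R^c$, the system
$$P_\nu(G^\circ,j)-P_\nu(G'^\circ,j)=\xi_\nu\qquad(j\in[n],\ \nu\in[c])\tag{4}$$
fails.

Let $k$ be the larger of the numbers of node orbits of $\operatorname{Aut}(G^\circ)$ and $\operatorname{Aut}(G'^\circ)$. Say it belongs to $G^\circ$, and take orbit representatives $j_1,\dots,j_k$. The points $(G^\circ,j_a)$ lie in $k$ distinct $\mathfrak S_n$-orbits, and none of these orbits contains a point $(G'^\circ,j)$. By interpolation, the equations (4) with $j\in\{j_1,\dots,j_k\}$ are $ck$ independent affine conditions on $\theta$.

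The triples $(G^\circ,G'^\circ,\xi)$ with this value of $k$ form a semialgebraic set of dimension at most $2\delta_k+c_0$. We use two standard facts [18]: the dimension of a semialgebraic set is at most the dimension of its projection plus the largest dimension of a fibre, and projection does not increase dimension. They show that the parameters $\theta$ that satisfy (4) for some such triple form a set of dimension at most
$$2\delta_k+c_0+\dim\mathcal P^c-ck<\dim\mathcal P^c,$$
by (3). Almost every $\theta$ avoids these sets for all $k\in[n]$. Take $F=F_\theta$ for such a $\theta$. ∎

### B.2 The network

Consider the network of Section 4. The inputs that can reach the first update lie in finitely many disjoint affine subspaces, indexed by $(i,N_i)$. The update is affine on each of them. By the Tietze theorem, it extends continuously to all inputs.

We claim that after layer $l+1$, row $j$ of the context of $i$ is $r_j$ if $\operatorname{dist}(i,j)\le l$, and zero otherwise. This holds for $l=0$. If it holds for $l$, then row $j$ of the next sum is $t\,r_j$ with $0\le t\le d+1$. Moreover $t\ge1$ exactly when $\operatorname{dist}(i,j)\le l+1$. Multiplying by $\zeta$ of the first entry gives $r_j$ if $t\ge1$ and zero otherwise, which proves the claim.

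Every node therefore obtains $M(G)$ in layer $\Delta+1$. The first column of $M(G)$ determines $A$, and the other columns then give $z$ linearly. So the map $M(G)\mapsto F(G)$ is defined on finitely many disjoint affine subspaces and is polynomial on each. It also extends continuously.

### B.3 Conclusion

All messages and hidden contexts have at most $1+\kappa$ columns. By (2), the width is at most $w$, or $w^{\rm sym}$ in the symmetric case. Since $f(G)_i=F(G)$ for every $i$ and $F$ is equivariant, the network is equivariant and satisfies (C2). If $\pi\cdot F(G)=F(G')$, then $F(\pi\cdot G)=F(G')$, so $G\cong G'$ by Lemma 1. This is (C1). ∎

## C Proof of Corollary 1

Use the same network, but let node $i$ output the rooted embedding $F(G,i)$, which it can compute from $M(G)$ and $\mathbf 1_i$. We may assume that $K$ is invariant under relabelling.

By Lemma 1, $F$ induces a continuous injection from the compact space $(K\times[n])/\mathfrak S_n$ into the metric space $\mathbb R^{n\times w}/\mathfrak S_n$. It is a homeomorphism onto a closed subset. The function $(G,i)\mapsto h(G)[i]$ is continuous and invariant, so it defines a continuous function on that subset. A Tietze extension of it is the required $\rho$. ∎

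## D Proof of Theorem 3

### D.1 A Borsuk–Ulam lemma

Let $E=\mathbb F_2^{\,r}$, with coordinates $t_1,\dots,t_r$. Every real representation of $E$ is a sum of characters $g\mapsto(-1)^{\chi(g)}$, which we identify with the linear forms $\chi$. The *level* of a nonzero form is the largest $j$ such that $t_j$ occurs in it. We write $\mathbb S(V)$ for the unit sphere of $V$. The following lemma is standard in substance [13, 14], and we include a proof.

**Lemma 2.** *For $j\in[r]$, let $V_j$ be an orthogonal representation of $E$ whose characters all have level $j$. Let $W$ be a representation with no trivial character and, for each $j$, fewer than $\dim V_j$ characters of level $j$, counted with multiplicity. Then every continuous equivariant map $\mathbb S(V_1)\times\dots\times\mathbb S(V_r)\to W$ has a zero.*

*Proof.* We use Borel cohomology with coefficients in $\mathbb F_2$. The cohomology of a point is $\mathbb F_2[t_1,\dots,t_r]$, and the Euler class of a representation is the product of its characters.

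The Euler class $e_j$ of $V_j$ involves only $t_1,\dots,t_j$, and is monic in $t_j$ of degree $\dim V_j$. It is therefore not a zero divisor modulo $e_1,\dots,e_{j-1}$. Applying the Gysin sequence to one sphere at a time shows that the product of spheres has Borel cohomology $\mathbb F_2[t_1,\dots,t_r]/(e_1,\dots,e_r)$.

A map without zeros would force the Euler class $e(W)$ to vanish in this ring. Use the lexicographic order with $t_r>\dots>t_1$. The leading monomials $t_j^{\dim V_j}$ of the $e_j$ are pairwise coprime, so the $e_j$ form a Gröbner basis. The leading monomial of $e(W)$ is $\prod_jt_j^{a_j}$, where $a_j<\dim V_j$ counts the characters of level $j$ in $W$. It is divisible by no $t_j^{\dim V_j}$, so $e(W)\notin(e_1,\dots,e_r)$. ∎

### D.2 The graph

Put $\omega=2\kappa$ in the general case and $\omega=2\kappa'$ in the symmetric case. Suppose, for a contradiction, that $c\le\omega-1$. Fix $k$ and $h$ with $q:=2^k\ge\omega$ and $2^h\ge d$, and set
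$$\Gamma=\mathbb F_2^k,\qquad H=\mathbb F_2^h,\qquad\Lambda=\Gamma\times H,\qquad r=k+h,\qquad\ell=2^r.$$
Write $n=\ell R+(\ell-1)+p$ with $0\le p<\ell$. Constants in $O(1)$ depend only on $d,c_X,c_Y$, and we take $n$, and hence $R$, to be large.

Let $B$ be the binary tree on $[R]$ in which the parent of $b$ is $\lfloor b/2\rfloor$. Choose $r$ leaves $b_1,\dots,b_r$ and a basis $g_1,\dots,g_r$ of $\Lambda$. Put $D_1=\emptyset$ and $D_{b_a}=\{g_a\}$. Call every other $b$ *ordinary*, and let $D_b$ be a set of $d-\deg_B(b)$ nonzero elements of $H$. The graph $A$ has three parts.

1. **Fibres.** The nodes are the pairs $(b,g)\in[R]\times\Lambda$. Join $(b,g)$ to $(b',g)$ when $bb'$ is an edge of $B$, and to $(b,g+\eta)$ when $\eta\in D_b$.
2. **Cap.** Choose subgroups $\Lambda=\Lambda_0\supset\dots\supset\Lambda_r=0$, each of index 2 in the previous one. Their cosets form a complete binary tree under inclusion. Identify its leaf $\{g\}$ with $(1,g)$. This adds $\ell-1$ nodes. Call the root $o$.
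3. **Padding.** Attach to $o$ a binary tree with $p$ nodes and depth less than $r$.

The graph has $n$ nodes and degree at most $d$. Every node is within distance $r+\log_2R\le\log_2n$ of $o$, so the diameter is at most $\Delta$. The group $\Lambda$ acts on $A$ by translation, fixing $o$ and the padding.

Choose symmetric $\Lambda$-invariant attributes $z_*$ that take distinct values on distinct node orbits if $c_X\ge1$, and on distinct edge orbits if $c_Y\ge1$.

**Lemma 3.** *Every automorphism $\alpha$ of $A$ that fixes $z_*$ belongs to $\Lambda$.*

*Proof.* We first show that $\alpha$ preserves each node orbit of $\Lambda$. This is clear if $c_X\ge1$. Otherwise, $\alpha$ preserves each edge orbit. Two distinct node orbits cannot meet exactly the same edge orbits, since their union would then be a connected component or a union of components, while $A$ is connected and has more than two node orbits. So $\alpha$ again preserves each node orbit.

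Thus $\alpha(b,g)=(b,\psi_b(g))$. The matchings between adjacent fibres force all $\psi_b$ to equal one permutation $\psi$. The edges inside fibre $b_a$ give $\psi(g+g_a)=\psi(g)+g_a$ for each $a$, so $\psi$ is a translation. After composing with that translation, $\alpha$ fixes all fibres pointwise. It then fixes the cap, by induction from the leaves. Each padding node is an orbit by itself, so it is fixed too. ∎

### D.3 The representations

Let $V$ be the space of $H$-invariant attribute vectors, symmetric in the symmetric case, that are supported on fibre nodes, on edges between fibres, and on edges inside ordinary fibres. Each such node or edge has its $\Lambda$-stabilizer inside $H$. The $H$-invariant functions on its orbit therefore form a copy of the regular representation of $\Gamma$. The orbits are as follows:

- There are $R$ node orbits.
- There are $R-1$ edge orbits between fibres. Each gives two orbits of ordered edges.
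- There are $\sum_{b\text{ ordinary}}(d-\deg_Bb)=(d-2)R-O(1)$ edge orbits inside ordinary fibres. Each gives one orbit of ordered edges.

In both cases, $V$ is a sum of $N=\omega R/2-O(1)$ copies of the regular representation of $\Gamma$.

Let $E=\Gamma\times\langle s\rangle$, where $s$ has order 2 and corresponds to the coordinate $t_{k+1}$. For $j\le k$, let $V_j\subset V$ be the sum of the components whose characters have level $j$, with $s$ acting trivially. Let $V_{k+1}$ be a copy of $V$ on which $s$ acts as $-1$. All its characters have level $k+1$. We have
$$\dim V_j=2^{j-1}\,\frac{\omega R}{2}-O(1)\quad(j\le k),\qquad\dim V_{k+1}=q\,\frac{\omega R}{2}-O(1).\tag{5}$$

Next, choose $\tau_b\in\Gamma$ for $b\in[R]$, using each element of $\Gamma$ at most $\lceil R/q\rceil$ times. Let $\sigma$ be the node permutation that maps $(b,g)$ to $(b,g+\tau_b)$ and fixes all other nodes. It is an involution and commutes with $\Lambda$. It need not be an automorphism of $A$, which is why (C1) will be useful: that condition covers all row permutations.

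Let $W$ be the space of $H$-invariant matrices in $\mathbb R^{n\times c}$. We let $\Gamma$ act on $W$ by permuting rows, and $s$ act as $-\sigma$.

Fibre $b$ contributes $c$ copies of each character $\chi$ of $\Gamma$. On these copies, $s$ acts as $-(-1)^{\chi(\tau_b)}$. The resulting character of $E$ is
$$\chi\quad\text{if }\chi(\tau_b)=1,\qquad\qquad\chi+t_{k+1}\quad\text{if }\chi(\tau_b)=0.$$
On the $O(1)$ rows outside the fibres, $s$ acts as $-1$, so they contribute only characters of level $k+1$. In particular, $W$ has no trivial character.

For $\chi\ne0$, each value of $\chi(\tau_b)$ occurs for at most $R/2+O(1)$ indices $b$. For $\chi=0$, the value is always $0$. The number $a_j$ of characters of level $j$ in $W$ therefore satisfies
$$a_j\le2^{j-1}\,\frac{cR}{2}+O(1)\quad(j\le k),\qquad a_{k+1}\le(q+1)\,\frac{cR}{2}+O(1).\tag{6}$$
We have $c<\omega$. Since $q\ge\omega$, we also have
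$$c(q+1)\le(\omega-1)(q+1)<\omega q.$$
Comparing (5) and (6) gives $a_j<\dim V_j$ for all $j\le k+1$, once $n$ is large.

### D.4 Conclusion

For $z\in V$, put $\Phi(z)=f(A,z_*+z)_o$. The group $\Lambda$ fixes $A$, $z_*$ and $o$. By equivariance of $f$, the map $\Phi$ takes values in $W$ and commutes with $\Gamma$.

Fix a small $\varepsilon>0$. For $(v_1,\dots,v_{k+1})\in\prod_j\mathbb S(V_j)$, put
$$v=v_1+\dots+v_k,\qquad z^\pm=\varepsilon\big(v\pm\tfrac12v_{k+1}\big),\qquad Z=\Phi(z^+)-\sigma\cdot\Phi(z^-).$$
The map $Z$ is continuous and commutes with $\Gamma$. The element $s$ exchanges $z^+$ and $z^-$, and so sends $Z$ to $-\sigma\cdot Z$. Thus $Z$ is $E$-equivariant, and Lemma 2 gives a zero. At this zero, the graphs $G^\pm=(A,z_*+z^\pm)$ satisfy
$$f(G^+)_o=\sigma\cdot f(G^-)_o.$$

By (C1), some automorphism $\alpha$ of $A$ maps $z_*+z^+$ to $z_*+z^-$. There are finitely many automorphisms, they act isometrically on attributes, and $\|z^\pm\|\le(k+1)\varepsilon$. If $\varepsilon$ was chosen small enough, $\alpha$ must therefore fix $z_*$. By Lemma 3, $\alpha\in\Lambda$. Since $H$ acts trivially on $V$, the component $\gamma\in\Gamma$ of $\alpha$ satisfies $\gamma z^+=z^-$, that is,
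$$\gamma v-v=-\tfrac12\,(\gamma v_{k+1}+v_{k+1}).\tag{7}$$

If $\gamma=0$, then (7) gives $v_{k+1}=0$, which is false. Otherwise, let $j$ be the first nonzero coordinate of $\gamma$. Every form of level $j$ takes the value 1 at $\gamma$, so $\gamma$ acts as $-1$ on $V_j$. The spaces $V_1,\dots,V_k$ are invariant and mutually orthogonal, so the left side of (7) has norm at least 2. The right side has norm at most 1. This contradiction shows that $c\ge\omega$. ∎

## E Proof of Proposition 1

In the first layer, node $i$ builds the matrix $C_i$ that has $(2,x_i,0)$ in row $i$, has $(1,0,y_{ij})$ in row $j$ for $j\in N_i$, and is zero elsewhere. This layer is linear after the messages of Section 4 are summed, and it is equivariant. It uses $1+c_X+c_Y$ columns, which is allowed by (2).

In the second layer, the virtual node receives the multiset $\{C_i\}_{i\in[n]}$. The entry 2 in the first column identifies the owner of each matrix, so the multiset determines the labelled graph $G$. The aggregation function returns $F(G)$.

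As a function of $n$ ordered messages, this aggregation is defined and continuous on a finite union of disjoint affine subspaces. It is invariant under reordering the messages and equivariant under permuting their rows. Extend it by the Tietze theorem and average over these two actions of $\mathfrak S_n$. The result is a continuous aggregation function with both symmetries, and it has the same values on the inputs that occur.

In the third layer, every node copies the context of the virtual node. All layers are equivariant, and completeness follows as in Appendix B.3. ∎
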